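\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\M}{\mathsf{M}}

\begin{document}
\title{Sharp Equivalence of Bayes Type Estimators and M-Estimators\\ Uniformly over Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We compare the M-estimator with the Bayes type estimators of all bowl-shaped loss functions at once. The losses need not be convex or continuous, and may depend on the sample. In a regular model with information of order $b_T$, the posterior regret of the M-estimator is $O_P(1/b_T)$ uniformly over normalized losses, and the normalized estimation errors differ by $O_P(\sqrt{\kappa/b_T})$ uniformly over losses of condition number at most $\kappa=o(b_T)$. This rate is attained whenever the dimension is at least two and the third derivative of the contrast function does not vanish. In that case, uniform equivalence over the losses that are constant beyond $R_T$ standard errors holds if and only if $R_T\leq\sqrt{2\log b_T}+o(1)$. For a fixed loss, we add a rate to Ogihara's equivalence theorem and remove its separation condition. The results cover adaptive estimators and are applied to ergodic diffusion processes.

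\section{Introduction}

Ibragimov and Has'minskii \cite{ih} derived the asymptotics of maximum likelihood and Bayes estimators from the random field of likelihood ratios. The polynomial type large deviation inequalities of Yoshida \cite{yos11,yos21} carried this method over to quasi-likelihoods. Within that framework, Ogihara \cite[Theorem 1]{ogi} treated adaptive Bayes type estimators whose loss is \emph{bowl-shaped}, that is, even with convex sublevel sets. For one fixed loss of polynomial growth that satisfies a separation condition, he proved that $\tilde u_T-\hat u_T\to0$ in probability. Here $\tilde u_T$ and $\hat u_T$ are the normalized errors of the Bayes type estimator and the M-estimator. A similar separation condition appears in van der Vaart \cite[Section 10.3]{vdv}.

More is known for a fixed loss. For independent observations, Strasser \cite{str} gave bounds on the difference of the two estimators, and Gusev \cite{gus} and Burnashev \cite{bur} gave stochastic expansions. Requadt, Li and Munk \cite{rlm} recently obtained limit laws for losses that are not translation invariant but are locally comparable to a power of the distance. Yano \cite{yan} obtained second order expansions for general random criteria, when the loss is smooth near its minimum with a nondegenerate Hessian. Classes of losses were studied by Abraham and Cadre \cite{ac}, who found rates for the range of Bayes actions and for the maximal regret under differentiability conditions on the class.

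These results leave open how far the choice of a bowl-shaped loss can move the Bayes type estimator at a given sample size. We determine this. For simultaneous estimation at rate $b_T^{-1/2}$, the results are as follows.
\begin{itemize}
\item For a fixed loss, the hypotheses of \cite{ogi} already give a rate, which is $b_T^{-1/2}$ for a Lipschitz prior. The separation condition can be dropped (Theorem \ref{fixed}).
\item The posterior regret of the M-estimator is $O_P(1/b_T)$ for all normalized bowl-shaped losses simultaneously. Consequently $1\wedge|\tilde u_T-\hat u_T|=O_P(\sqrt{\kappa/b_T})$ uniformly in the loss, where $\kappa$ is its condition number (Theorem \ref{uniform}).
\item In dimension at least two, this bound is attained in every smooth model with nonvanishing third derivative. Over the losses that are constant beyond $\sqrt{2\log b_T}+c$ standard errors, the largest distance between the two estimators converges to exactly $\max(c,0)$ standard errors (Theorem \ref{sharp}).
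\end{itemize}

The main contributions are the last two. A Gaussian approximation of the posterior in total variation gives regret $b_T^{-1/2}$, and therefore only reaches $\kappa=o(b_T^{1/2})$. The approximation is more accurate on sets that are symmetric about the mode (see Spokoiny and Panov \cite{sp}), but comparing two decisions involves translates of such sets. We handle the translates by a transport form of Anderson's inequality \cite{and}. Its proof uses McCann's displacement convexity \cite{mcc}, in the way that Otto and Villani \cite{ov} related convexity of entropy to transport inequalities. We also use a bound of Pinelis \cite{pin} on shifts of Gaussian measures.

Section \ref{main-section} gives the setting and the theorems. Section \ref{diffusion-section} treats discretely observed ergodic diffusions, and Section \ref{proof-section} contains all proofs.

\section{Main results}\label{main-section}

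We use the setting of \cite{ogi}. Let $\Theta=\Theta_1\times\cdots\times\Theta_K$, where each $\Theta_k\subset\R^{d_k}$ is bounded and open, and is convex if $K\geq2$. Simultaneous estimation is the case $K=1$. Write $\underline\theta_k=(\theta_1,\dots,\theta_k)$ and $\overline\theta_k=(\theta_k,\dots,\theta_K)$. On a statistical experiment $(\mathcal X,\mathcal A,\{P_\theta\})$, let $H_T$ be a random field that is $C^3$ on $\Theta$ and continuous on ${\rm clos}(\Theta)$. The M-estimator $\hat\theta_T$ is a measurable maximizer of $H_T$ on ${\rm clos}(\Theta)$. The matrices $a^k_T\in{\rm GL}(d_k)$ satisfy
\[
(b^k_T)^{-1}I\leq(a^k_T)^\top a^k_T\leq C(b^k_T)^{-1}I,\qquad b^k_T\to\infty .
\]

The true value $\theta^*$ ranges over a compact set $\mathcal K\subset\Theta$. The symbols $O_P$ and $o_P$, and convergence in probability, refer to outer $P_{\theta^*}$-probability as $T\to\infty$, \emph{uniformly in} $\theta^*\in\mathcal K$. A quantity in such a statement need only be defined with probability tending to one. We write $U_T\asymp_PV_T$ if both ratios are $O_P(1)$.

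Each prior density $\pi_k:\Theta_k\to[0,\infty)$ is bounded, continuous, and positive on the projection of $\mathcal K$. Fix a compact neighborhood $\mathcal N_k\subset\Theta_k$ of this projection on which $\pi_k>0$, and let $\omega_k$ be the modulus of continuity of $\pi_k$ on $\mathcal N_k$.

Let ${\bf V}_k$ be the set of even functions $w:\R^{d_k}\to[0,\infty)$ such that all sets $\{w<\ell\}$ are convex. Such functions are locally bounded. For $p>0$, let ${\bf V}_{p,k}$ consist of those $w\in{\bf V}_k$ for which $w(u)\leq C(1+|u|^p)$ for some $C$, and some set $\{w<\ell\}$ is bounded and has positive volume. This class contains the class ${\bf W}_{p,k}$ of \cite{ogi}.

Fix $\theta^\star\in\Theta$ and $w_k\in{\bf V}_{p,k}$. Successively for $k=1,\dots,K$, put $H^k_T(\theta_k)=H_T(\underline{\tilde\theta}_{k-1},\theta_k,\overline{\theta^\star}_{k+1})$ and
\[
\psi^k_T(z;w)=\frac{\int_{\Theta_k}w((a^k_T)^{-1}(z-\theta_k))\exp(H^k_T(\theta_k))\pi_k(\theta_k)d\theta_k}{\int_{\Theta_k}\exp(H^k_T(\theta_k))\pi_k(\theta_k)d\theta_k}\qquad(w\in{\bf V}_k).
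\]
Let $\tilde\theta^k_T(w)$ be any minimizer of $\psi^k_T(\cdot\,;w)$ on ${\rm clos}(\Theta_k)$. The {\bf adaptive Bayes type estimator} is $\tilde\theta^k_T=\tilde\theta^k_T(w_k)$. Since $\psi^k_T$ is continuous in $z$, minimizers exist and can be chosen measurably. The proofs apply equally to minimizers over $\R^{d_k}$, when these exist. Put
\[
\hat u^k_T=(a^k_T)^{-1}(\hat\theta^k_T-\theta^*_k),\qquad
\tilde u^k_T(w)=(a^k_T)^{-1}(\tilde\theta^k_T(w)-\theta^*_k),\qquad
\Gamma^k_T(\theta_k)=-(a^k_T)^\top\partial^2H^k_T(\theta_k)a^k_T .
\]

We impose the following conditions for $1\leq k\leq K$.
\begin{description}
\item{[B1-$p$]} For every $\delta>0$,
\[
\sup_{|\theta_k-\theta^*_k|\geq\delta}\exp\{H^k_T(\theta_k)-H^k_T(\theta^*_k)\}=o_P\big((b^k_T)^{-(d_k+p)/2}\big).
\]
\item{[B2]} $\sup_{\mathcal N_k}|\partial^3H^k_T|=O_P(b^k_T)$. The matrix $\Gamma^k_T(\theta^*_k)$ is positive definite with probability tending to one, and it and its inverse are $O_P(1)$.
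\item{[B3]} $\chi^k_T:=\sum_{l>k}\sup_{\overline\theta_k}|(a^k_T)^\top\partial_{\theta_k}\partial_{\theta_l}H_T(\underline{\tilde\theta}_{k-1},\overline\theta_k)|=o_P(1)$.
\item{[B4]} $\hat\theta_T-\theta^*=o_P(1)$.
\end{description}
All four follow from the hypotheses of \cite[Theorem 1]{ogi}. Indeed, the large deviation inequality [A1-$p$] there, used at a radius of order $\delta(b^k_T)^{1/2}$, gives [B1-$p$]. Conditions [A2] and [A4] give [B2], Condition [A3] is [B3], and [A6] gives [B4]. Put
\[
\ve^k_T=(b^k_T)^{-1/2}+\chi^k_T .
\]
For the last block, and in particular when $K=1$, we have $\ve^K_T=(b^K_T)^{-1/2}$.

It is convenient to measure distances in standard errors. With $\hat\Gamma^k_T=\Gamma^k_T(\hat\theta^k_T)$, put
\[
\x^k_T(w)=(\hat\Gamma^k_T)^{1/2}(\tilde u^k_T(w)-\hat u^k_T),\qquad w^\circ(x)=w((\hat\Gamma^k_T)^{-1/2}x).
\]
Let $\xi$ be a standard normal vector in $\R^{d_k}$. In expressions involving $\xi$, the symbol $E$ integrates over $\xi$ only. For a loss $v$, define
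\[
\M(v)=E[v(\xi)(\xi\xi^\top-I)],\qquad\lambda(v)=\lambda_{\min}(\M(v)).
\]
Thus $\M(v)$ is the Hessian of the Gaussian risk $z\mapsto E[v(\xi-z)]$ at $0$. The next two conditions are needed only for expansions and lower bounds.
\begin{description}
\item{[B5]} $\pi_K$ is $C^1$, and $\sup_{|\theta_K-\theta^*_K|\leq\delta_T}|\partial^3H^K_T(\theta_K)-\partial^3H^K_T(\theta^*_K)|=o_P(b^K_T)$ whenever $\delta_T\to0$.
\item{[B6]} $d_K\geq2$ and $b^K_T/|\partial^3H^K_T(\theta^*_K)|=O_P(1)$.
\end{description}
Under [B5], with $L_T=a^K_T(\hat\Gamma^K_T)^{-1/2}$, define the odd polynomial
\[
Q_T(x)=(b^K_T)^{1/2}\Big\{\partial\log\pi_K(\hat\theta^K_T)[L_Tx]+\frac16\partial^3H^K_T(\hat\theta^K_T)[(L_Tx)^{\otimes3}]\Big\}.
\]

\begin{theorem}\label{fixed}
Let $p>0$ and $w_k\in{\bf V}_{p,k}$ for $1\leq k\leq K$. Assume {\rm[B1-$p$]} and {\rm[B2]--[B4]}. Then
\begin{equation}\label{fixed-rate}
\tilde u^k_T(w_k)-\hat u^k_T=O_P\big(\ve^k_T+\omega_k((b^k_T)^{-1/2})\big)\qquad(1\leq k\leq K).
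\end{equation}
If {\rm[B5]} also holds, then
\begin{equation}\label{fixed-exp}
(b^K_T)^{1/2}\,\x^K_T(w_K)=\M(w_K^\circ)^{-1}E\big[w_K^\circ(\xi)\{\xi Q_T(\xi)-\nabla Q_T(\xi)\}\big]+o_P(1).
\end{equation}
\end{theorem}

The right-hand side of (\ref{fixed-rate}) is $o_P(1)$, so this contains \cite[Theorem 1]{ogi}. The separation condition [A5] of that paper requires that for every $r$ there is $r'$ with $\sup_{|u|\leq r}w\leq\inf_{|u|\geq r'}w$. It excludes, for example, $w(u)=\max\{|u_1|,|u_2|\wedge1\}$ on $\R^2$, which Theorem \ref{fixed} covers.

We now let the loss vary. For $q>0$, let $m_q$ be the probability measure on $\R^{d_k}$ with density proportional to $(1+|x|)^{-d_k-q}$. Define the size and the \emph{condition number} of $v\in{\bf V}_k$ by
\[
N_q(v)=\frac12\iint|v(x)-v(y)|\,m_q(dx)m_q(dy),\qquad\kappa_q(v)=\frac{N_q(v)}{\lambda(v)},
\]
with $\kappa_q(v)=\infty$ if $N_q(v)=\infty$ or $\lambda(v)=0$. The condition number is finite for $v\in{\bf V}_{p,k}$ when $p<q$.

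\begin{example}
If $v(x)=x^\top Sx$ with $S$ positive definite and $q>2$, then $\kappa_q(v)$ is comparable to $\lambda_{\max}(S)/\lambda_{\min}(S)$. If $v=1_{A^c}$, where $A$ is a symmetric convex set of positive volume inside a fixed ball, then $\kappa_q(v)$ is bounded, however small or thin $A$ is. This follows from Lemma \ref{gauss} and (\ref{m-gamma}) below.
\end{example}

In the next two theorems, the losses of the blocks before the one considered stay fixed. A supremum over $w$ is also taken over all choices of the minimizer $\tilde\theta^k_T(w)$.

\begin{theorem}\label{uniform}
Let $p,q>0$. Assume {\rm[B1-$p$]}, {\rm[B1-$(q+2)$]} and {\rm[B2]--[B4]}, and let the priors be locally Lipschitz. Then, for $1\leq k\leq K$,
\begin{align}
\sup_{w\in{\bf V}_k:\ 0<N_q(w^\circ)<\infty}\frac{\psi^k_T(\hat\theta^k_T;w)-\inf_z\psi^k_T(z;w)}{N_q(w^\circ)}&=O_P\big((\ve^k_T)^2\big),\label{regret}\\
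\sup_{w\in{\bf V}_k:\ \kappa_q(w^\circ)<\infty}\frac{1\wedge|\tilde u^k_T(w)-\hat u^k_T|}{\sqrt{\kappa_q(w^\circ)}}&=O_P(\ve^k_T).\label{distance}
\end{align}
\end{theorem}

The suprema are inside the probability, so the loss may depend on $T$ and on the data.

For $R>0$, let ${\bf S}_T(R)$ be the set of $w\in{\bf V}_K$ that are constant on $\{u:\hat\Gamma^K_T[u,u]>R^2\}$ and are not almost everywhere constant. This class includes the $0$--$1$ losses of all symmetric convex bodies lying within $R$ standard errors.

\begin{theorem}\label{sharp}
Assume the hypotheses of Theorem \ref{uniform}, {\rm[B5]} and {\rm[B6]}. Write $b_T=b^K_T$.
\begin{enumerate}
\item For any numbers $\kappa_T\to\infty$,
\[
1\wedge\sup_{w\in{\bf V}_K:\ \kappa_q(w^\circ)\leq\kappa_T}|\tilde u^K_T(w)-\hat u^K_T|\ \asymp_P\ 1\wedge\sqrt{\kappa_T/b_T}.
\]
In particular, the supremum tends to $0$ in probability if and only if $\kappa_T=o(b_T)$.
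\item If $R_T>0$ and $R_T-\sqrt{2\log b_T}\to c\in[-\infty,\infty]$, then
\[
\sup_{w\in{\bf S}_T(R_T)}|\x^K_T(w)|\to\max(c,0)
\]
in probability.
\end{enumerate}
The upper bounds in both parts hold without {\rm[B5]} and {\rm[B6]}.
\end{theorem}

By passing to subsequences, part 2 shows that equivalence holds uniformly over ${\bf S}_T(R_T)$ if and only if $\limsup(R_T-\sqrt{2\log b_T})\leq0$. The lower bounds use two directions, and we do not assert them for $d_K=1$. The losses that attain them are explicit, and in the following example they are nonrandom.

\begin{example}
Observe $n$ exponential variables with mean $e^{\theta_1}$ and $n$ variables with law $N(\theta_2,1)$, all independent. Take $K=1$, the log-likelihood as $H_n$, $a_n=n^{-1/2}I$, $b_n=n$, and a flat prior on a bounded rectangle. When $\hat\theta_n$ is interior, $\hat\Gamma_n=I$ and $Q_n(x)=x_1^3/6$. For $n\geq2$ let
\[
w_n(u)=1-1_{\{|u_1|\leq1,\ |u_2|\leq\log n\}}\exp\{-(u_1+n^{-1/2}u_2)^2/2\}.
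\]
Each $w_n$ is bounded by $1$ and satisfies all the conditions on the loss in \cite[Theorem 1]{ogi}. Nevertheless, Lemma \ref{extremal} gives $\tilde u_n(w_n)-\hat u_n\to(0,-c_*/6)$ in probability, where $c_*=0.119\ldots$\,. The skewness of the first coordinate produces a first order bias in the second, whose likelihood is exactly Gaussian.
\end{example}

\section{An application to ergodic diffusion processes}\label{diffusion-section}

We take the model studied in \cite{yos11,ogi}. The process
\[
dX_t=\mu(X_t,\theta^*_2)dt+\sigma(X_t,\theta^*_1)dW_t
\]
has values in $\R^m$, and $W$ is a standard Wiener process. The sets $\Theta_1$ and $\Theta_2$ are bounded, open and convex, and $\mathcal K=\{\theta^*\}$. We observe $X_{ih_n}$ for $0\leq i\leq n$, where $nh_n\to\infty$ and $nh_n^2\to0$. Put $\Sigma=\sigma\sigma^\top$ and $\Delta_iX=X_{ih_n}-X_{(i-1)h_n}$. A subscript $i-1$ denotes evaluation at $X_{(i-1)h_n}$. The quasi-log-likelihood is
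\[
H_n(\theta)=-\frac12\sum_{i=1}^n\Big\{h_n^{-1}\Sigma_{i-1}(\theta_1)^{-1}\big[(\Delta_iX-h_n\mu_{i-1}(\theta_2))^{\otimes2}\big]+\log\det\Sigma_{i-1}(\theta_1)\Big\}.
\]
We take $K=2$, $b^1_n=n$, $b^2_n=nh_n$ and $a^k_n=(b^k_n)^{-1/2}I$.
\begin{description}
\item{[D1]} $X$ is stationary and exponentially $\alpha$-mixing, and its marginal law $\nu$ has moments of all orders.
\item{[D2]} $\Sigma$ is uniformly elliptic. The functions $\mu$ and $\sigma$ are continuous up to the boundary of the parameter sets, Lipschitz in $x$, and $C^4$ in the parameter. Their parameter derivatives of orders $0$ to $4$ have polynomial growth in $x$. These bounds are uniform in the parameter.
\end{description}
Define
\begin{align*}
Y^1(\theta_1)&=-\frac12\int\Big\{{\rm tr}\big(\Sigma(x,\theta_1)^{-1}\Sigma(x,\theta^*_1)-I\big)+\log\frac{\det\Sigma(x,\theta_1)}{\det\Sigma(x,\theta^*_1)}\Big\}\nu(dx),\\
Y(\theta)&=-\frac12\int\Sigma(x,\theta_1)^{-1}\big[(\mu(x,\theta_2)-\mu(x,\theta^*_2))^{\otimes2}\big]\nu(dx),\qquad Y^2(\theta_2)=Y(\theta^*_1,\theta_2).
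\end{align*}
\begin{description}
\item{[D3]} For some $c>0$, we have $Y^k(\theta_k)\leq-c|\theta_k-\theta^*_k|^2$ on $\Theta_k$ for $k=1,2$.
\end{description}

\begin{theorem}\label{diffusion}
Assume {\rm[D1]--[D3]}. Let the priors be positive and Lipschitz, and let $w_k\in{\bf V}_{p,k}$ for some $p>0$. Then
\[
\tilde\theta^1_n-\hat\theta^1_n=O_P(h_n),\qquad\tilde\theta^2_n-\hat\theta^2_n=O_P\big((nh_n)^{-1}\big).
\]
For every $q>0$, the bounds (\ref{regret}) and (\ref{distance}) hold with $\ve^1_n=O_P(\sqrt nh_n)$ and $\ve^2_n=(nh_n)^{-1/2}$. If moreover $d_2\geq2$, $\pi_2$ is $C^1$ and $\partial^3Y^2(\theta^*_2)\neq0$, then both conclusions of Theorem \ref{sharp} hold for the drift parameter, with $b_n=nh_n$.
\end{theorem}

\section{Proofs}\label{proof-section}

We fix a block $k$ and write $d=d_k$ and $m=m_q$. Let $\gamma$ be the standard Gaussian measure on $\R^d$, $\varphi$ its density, and $\bar\Phi$ the one-dimensional normal tail function. Let $B_r=\{|x|\leq r\}$. For $m$ and for the function $\rho$ below, we use the same letter for a density and its measure. The boundary of a convex set is null, so measurability of such sets causes no difficulty.

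We use three known results.
\begin{itemize}
\item (Anderson \cite{and}.) If $f\geq0$ is integrable, even, and has convex superlevel sets, and $A$ is symmetric and convex, then $t\mapsto\int_{A+tz}f$ is nonincreasing on $[0,\infty)$. We apply this to $\varphi$, $\varphi1_{B_r}$ and $m$.
\item (Pr\'ekopa \cite{pre}.) Marginals of log-concave functions are log-concave.
\item (McCann \cite{mcc}; see \cite[Theorem 5.15]{vil}.) Let $U_0,U_1$ have bounded densities with bounded support, and be coupled so that $E|U_1-U_0|^2$ is minimal. Put $U_t=(1-t)U_0+tU_1$, and let ${\rm Ent}$ denote relative entropy with respect to $\gamma$. Then, for $0\leq t\leq1$,
\begin{equation}\label{mccann}
{\rm Ent}(U_t)\leq(1-t){\rm Ent}(U_0)+t\,{\rm Ent}(U_1)-\tfrac12t(1-t)E|U_1-U_0|^2 .
\end{equation}
\end{itemize}

Throughout, $A$ is a symmetric convex set and $\Delta_A(z)=\gamma(A)-\gamma(A+z)\geq0$. For $s\geq1$ we have ${\rm vol}(A\cap B_s)\leq s^d\,{\rm vol}(A\cap B_1)$. Summing over dyadic shells gives
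\begin{equation}\label{m-gamma}
m(A)\leq C(d,q)\gamma(A).
\end{equation}

The first three lemmas are deterministic. The last inequality of Lemma \ref{gauss} follows from Pinelis \cite[Corollary 2.4]{pin}; we include its short proof.

\begin{lemma}\label{gauss}
Let $|\e|=1$, $t\geq0$ and $\lambda_A(\e)=\int_A(1-(\e\cdot x)^2)\gamma(dx)$. Then
\[
\Delta_A(t\e)\geq\tfrac12t^2e^{-t^2/2}\lambda_A(\e)\geq0 .
\]
If $A\subset B_R$, then $\lambda_A(\e)\geq c(R)\gamma(A)$ with $c(R)>0$, and
$\Delta_A(t\e)\geq\gamma(A)\{\bar\Phi(R-t)-2\bar\Phi(R)\}$.
\end{lemma}
\begin{proof}
Let $f(s)$ be the $(d-1)$-dimensional Gaussian measure of $\{y\perp\e:s\e+y\in A\}$. This function is even and log-concave, hence nonincreasing in $|s|$. We have $\gamma(A+t\e)=e^{-t^2/2}E[f(\xi_1)\cosh t\xi_1]$. Therefore
\[
\Delta_A(t\e)=-e^{-t^2/2}{\rm Cov}(f(\xi_1),\cosh t\xi_1),\qquad\lambda_A(\e)=-{\rm Cov}(f(\xi_1),\xi_1^2).
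\]
Both $s^2$ and $\cosh ts-t^2s^2/2$ are nondecreasing in $|s|$. Chebyshev's covariance inequality gives the first assertion.

If $A\subset B_R$, apply the same inequality conditionally on $|\xi_1|\leq R$. With $s^2$, it gives the claim with $c(R)=1-E[\xi_1^2\mid|\xi_1|\leq R]$. With $\cosh ts$, it gives $\gamma(A+t\e)\leq\gamma(A)p_t/p_0$, where $p_t=P[|\xi_1-t|\leq R]\leq p_0$. Finally, $1-p_t/p_0\geq p_0-p_t\geq\bar\Phi(R-t)-2\bar\Phi(R)$.
\end{proof}

For $v\in{\bf V}_k$ put $A_\ell=\{v<\ell\}$, so that $v=\int_0^\infty1_{A_\ell^c}d\ell$. Suppose that $N_q(v)<\infty$ for some $q$, which implies that $v$ is $m_q$-integrable. Let $G(z)=E[v(\xi-z)-v(\xi)]$. Fubini's theorem gives
\begin{equation}\label{layers}
G(z)=\int_0^\infty\Delta_{A_\ell}(z)d\ell,\quad\M(v)[\e,\e]=\int_0^\infty\lambda_{A_\ell}(\e)d\ell,\quad N_q(v)=\int_0^\infty m(A_\ell)m(A_\ell^c)d\ell .
\end{equation}
Hence, by Lemma \ref{gauss},
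\begin{equation}\label{growth}
G(z)\geq\tfrac14\lambda(v)|z|^2\qquad(|z|\leq1).
\end{equation}

The next lemma says that a translation which costs little Gaussian measure also changes other integrals little. The length of the translation does not enter.

\begin{lemma}\label{transport}
Let $B$ be a centered ball and $z\in\R^d$. Put $D_t=(A+tz)\cap B$ and $\Delta=\gamma(D_0)-\gamma(D_1)\geq0$. Let $f$ be Lipschitz on $B$ with $|\nabla f(x)|\leq\Lambda(|x|)$ a.e., where $\Lambda$ is nondecreasing. Then
\[
\Big|\int_{D_1}fd\gamma-\int_{D_0}fd\gamma\Big|\leq\Delta\sup_B|f|+\Big(2\Delta\sum_{i=0,1}\int_{D_i}\Lambda(|x|)^2\gamma(dx)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The claim is clear if $\gamma(D_1)=0$. Otherwise, let $U_i$ have law $\gamma(\cdot\mid D_i)$, coupled as in (\ref{mccann}). Then ${\rm Ent}(U_i)=-\log\gamma(D_i)$ for $i=0,1$. By convexity, $U_t\in D_t$ almost surely. Jensen's and Anderson's inequalities therefore give
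\[
{\rm Ent}(U_t)\geq-\log\gamma(D_t)\geq-\log\gamma(D_0)={\rm Ent}(U_0).
\]
Insert this in (\ref{mccann}), divide by $t$, and let $t\downarrow0$. We obtain
\begin{equation}\label{w2}
E|U_1-U_0|^2\leq2\log\frac{\gamma(D_0)}{\gamma(D_1)}\leq\frac{2\Delta}{\gamma(D_1)}.
\end{equation}
The difference of the two integrals equals $\gamma(D_1)E[f(U_1)-f(U_0)]-\Delta E[f(U_0)]$. Also,
\[
|f(U_1)-f(U_0)|\leq|U_1-U_0|\{\Lambda(|U_0|)^2+\Lambda(|U_1|)^2\}^{1/2}.
\]
The Cauchy--Schwarz inequality, (\ref{w2}) and $\gamma(D_1)\leq\gamma(D_0)$ complete the proof.
\end{proof}

\begin{lemma}\label{robust}
Let $q,L,t>0$. There are $\ve_0,C>0$, depending only on $d,q,L,t$, with the following property. Let $0<\ve\leq\ve_0$ and $B=B_{\ve^{-1/4}}$. Let $\rho\geq0$ satisfy $\rho\leq L\ve^2m$ outside $B$ and $\rho=(1+h)\varphi$ on $B$, where $h$ is Lipschitz, $h(0)=0$, and $|\nabla h(x)|\leq L\ve(1+|x|)^2$ a.e. Then, for every symmetric convex $A$ and every $z\in\R^d$,
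\[
\rho(A)-\rho(A+z)\geq\tfrac12\Delta_A(z')-C\ve^2m(A)m(A^c),\qquad z'=z\min(1,t/|z|).
\]
\end{lemma}
\begin{proof}
We may assume that $A$ is neither null nor all of $\R^d$. Put $n_A=m(A)m(A^c)$, and note that $m(A)\wedge m(A^c)\leq2n_A$. Let $r=\sup\{s:B_s\subset A\}\in(0,\infty)$. Then $A$ lies in a half-space $\{\e\cdot x\leq r\}$, so
\begin{equation}\label{inradius}
m(A^c)\geq c(1+r)^{-q}.
\end{equation}
On $B$ we have $|h(x)|\leq L\ve(1+|x|)^3\leq1/12$, if $\ve_0$ is small. Let $D_0,D_1,\Delta$ be as in Lemma \ref{transport}. We first prove that
\begin{equation}\label{claim}
\mathcal E:=\Big|\int_{D_1}hd\gamma-\int_{D_0}hd\gamma\Big|\leq\tfrac12\Delta+C\ve^2n_A .
\end{equation}
Choose $r_0=r_0(d)\geq2$ such that $\gamma\{|x|<s,\ x_1>s/2\}\geq2\gamma\{|x|\geq s\}$ for all $s\geq r_0$.

\emph{Case 1: $r\leq r_0$.} Apply Lemma \ref{transport} with $f=h$ and $\Lambda(s)=L\ve(1+s)^2$. We have $(1+|x|)^4\varphi\leq Cm$ and $m(A+z)\leq m(A)$. Hence $\int_{D_i}\Lambda^2d\gamma\leq C\ve^2m(A)\leq C\ve^2n_A$ by (\ref{inradius}). Thus $\mathcal E\leq\Delta/12+(C\ve^2n_A\Delta)^{1/2}$, which implies (\ref{claim}).

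\emph{Case 2: $r>r_0$ and $B_{r/2}\subset A+z$.} The sets $D_0$ and $D_1$ agree inside $B_{r/2}$. So $\mathcal E$ does not change if $h$ is replaced by $f(x)=h(x)\min\{1,(|x|-r/2+1)_+\}$. For this function we may take $\Lambda(s)=2L\ve(1+s)^31_{\{s\geq r/2-1\}}$. Then $\int\Lambda^2d\gamma\leq C\ve^2(1+r)^{-q}\leq C\ve^2n_A$, by (\ref{inradius}) and $m(A)\geq m(B_{r_0})$. We conclude as in Case 1.

\emph{Case 3: $r>r_0$ and $B_{r/2}\not\subset A+z$.} By separation, $A+z$ lies in a half-space $\{\e\cdot x\leq r/2\}$. If $r<\ve^{-1/4}$, then
\[
D_0\setminus D_1\supset\{|x|<r,\ \e\cdot x>r/2\},\qquad D_1\setminus D_0\subset\{|x|\geq r\}.
\]
If $r\geq\ve^{-1/4}$, then $D_1\setminus D_0$ is null. In both situations $\gamma(D_0\setminus D_1)\geq2\gamma(D_1\setminus D_0)$. Hence $\gamma(D_0\triangle D_1)\leq3\Delta$ and $\mathcal E\leq\Delta/4$. This proves (\ref{claim}).

It remains to treat the region outside $B$. First,
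\[
\rho((A+z)\setminus B)-\rho(A\setminus B)\leq L\ve^2\{m(A+z)\wedge m(A^c)\}\leq2L\ve^2n_A .
\]
Together with (\ref{claim}), this gives $\rho(A)-\rho(A+z)\geq\Delta/2-C\ve^2n_A$. Next, Anderson's inequality gives $\Delta\geq\gamma(A\cap B)-\gamma((A+z')\cap B)$. Outside $B$ we have $\varphi\leq C\ve^2m$, and everywhere $m(x+z')\leq(1+t)^{d+q}m(x)$. Therefore
\[
\Delta_A(z')-\Delta\leq\gamma\big(A\cap(A^c+z')\cap B^c\big)\leq C\ve^2\{m(A)\wedge m(A^c)\}\leq C\ve^2n_A ,
\]
and the lemma follows.
\end{proof}

We now return to the statistical model and drop the indices $k$ and $T$. Put
\[
\theta(x)=\hat\theta^k+a\hat\Gamma^{-1/2}x,\qquad
\rho(x)=\varphi(0)\exp\{H^k(\theta(x))-H^k(\hat\theta^k)\}\frac{\pi_k(\theta(x))}{\pi_k(\hat\theta^k)},
\]
with $\rho(x)=0$ if $\theta(x)\notin\Theta_k$. For $v=w^\circ$, let $F(z)=\int v(x-z)\rho(x)dx$. Then $\psi(\theta(z);w)=F(z)/\rho(\R^d)$. So $\x(w)$ minimizes $F$ over $\{z:\theta(z)\in{\rm clos}(\Theta_k)\}$, and in particular $F(\x(w))\leq F(0)$.

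Each argument below uses finitely many $O_P$ and $o_P$ statements. Given $\eta>0$, for large $T$ there is thus an event of probability at least $1-\eta$ on which each $O_P(1)$ term is bounded by a constant, and each $o_P(1)$ term by a nonrandom null sequence. We argue on this event, for large $T$. The positive constants $c,C$ and the factors $o(1)$ may depend on $\eta$, but not on $\theta^*$ or the sample point. We write $\tau_p$ for a function of the form $o(b^{-(d+p)/2})1_{\{|x|\leq C\sqrt b\}}$, and put $\bar\ve=\ve+\omega(b^{-1/2})$ and $B=B_{\ve^{-1/4}}$.

\begin{lemma}\label{local}
Assume {\rm[B4]}, and {\rm[B1-$p$]}, {\rm[B2]}, {\rm[B3]} for the blocks up to $k$. Suppose that $\tilde u^l(w_l)-\hat u^l=O_P(1)$ for $l<k$. Then $cI\leq\hat\Gamma\leq CI$, and the following hold.
\begin{enumerate}
\item $|\rho-\varphi|\leq C\bar\ve e^{-|x|^2/8}+\tau_p$.
\item If $\pi_k$ is locally Lipschitz and {\rm[B1-$(q+2)$]} holds, then $\rho$ satisfies the hypotheses of Lemma \ref{robust} with a constant $L$, and $\rho(B^c)=o(\ve^2)$.
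\item If $k=K$ and {\rm[B5]} holds, then $Q$ has bounded coefficients and $|\rho-(1+\ve Q)\varphi|\leq o(\ve)e^{-|x|^2/8}+\tau_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By [B2] and [B4], $\hat\Gamma-\Gamma(\theta^*_k)=o(1)$. This bounds $\hat\Gamma$, and shows that $|\theta(x)-\hat\theta^k|$ is comparable to $b^{-1/2}|x|$.

The points $\hat\theta$ and $\tilde\theta^l$, $l<k$, are interior, and $\partial_{\theta_k}H_T(\hat\theta)=0$. Move along segments from $\hat\theta$ to $(\underline{\tilde\theta}_{k-1},\hat\theta^k,\overline{\theta^\star}_{k+1})$, changing the blocks in increasing order. The move in a block $l<k$ changes $\partial_{\theta_k}H_T$ by at most $\chi^l|\tilde u^l(w_l)-\hat u^l|=o(1)$. The moves in the blocks $l>k$ change $a^\top\partial_{\theta_k}H_T$ by at most $C\chi^k$. Hence the function
\[
g(x)=H^k(\theta(x))-H^k(\hat\theta^k)+|x|^2/2
\]
satisfies
\begin{equation}\label{g}
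g(0)=0,\quad|\nabla g(0)|\leq C\chi^k+o(b^{-1/2}),\quad\nabla^2g(0)=0,\quad|\nabla^3g|\leq Cb^{-1/2}\ \text{ on }B_{c_0\sqrt b},
\end{equation}
for a small constant $c_0$. On this ball, $|\nabla g|\leq C\ve(1+|x|)^2$. After decreasing $c_0$, we also have $g\leq1+|x|^2/4$ there.

By [B4], $\theta^*_k=\theta(x^*)$ with $|x^*|=o(\sqrt b)$, so $H^k(\theta^*_k)\leq H^k(\hat\theta^k)+1$. For $|x|>c_0\sqrt b$, the distance $|\theta(x)-\theta^*_k|$ is bounded below, so [B1-$p$] applies. Since $\Theta_k$ and $\pi_k$ are bounded, we obtain
\begin{equation}\label{envelope}
\rho\leq Ce^{-|x|^2/4}+\tau_p\quad\text{on }\R^d .
\end{equation}
Outside $B$, the function $e^{-|x|^2/8}$ is smaller than any fixed power of $\ve$. So (\ref{envelope}) gives assertions 1 and 3 outside $B$; the coefficients of $Q$ are bounded by [B2]. With $q+2$ in place of $p$, it gives $\rho\leq o(\ve^2)m$ outside $B$.

The ball $B$ lies in $B_{b^{1/8}}$. On $B$ we have $|g|\leq C\ve^{1/4}$ and $\rho=(1+h)\varphi$, where
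\[
1+h=e^g\pi_k(\theta(x))/\pi_k(\hat\theta^k).
\]
Subdividing a segment gives $|\pi_k(\theta(x))-\pi_k(\hat\theta^k)|\leq C(1+|x|)\omega(b^{-1/2})$. Hence $|h|\leq C\bar\ve(1+|x|)^3$, which proves 1. For a locally Lipschitz prior, differentiation gives $|\nabla h|\leq C\ve(1+|x|)^2$, which proves 2. In the case of 3, we have $\chi^K=0$ and $\ve=b^{-1/2}$. Taylor's formula, (\ref{g}) and [B5] give $\log(1+h)=\ve Q+o(\ve)(1+|x|)^3$ on $B$. Thus $h=\ve Q+o(\ve)(1+|x|)^6$, which proves 3.
\end{proof}

The last lemma constructs the extremal losses. Let $\langle\cdot\rangle$ denote the mean under the density proportional to $e^{-x^2}$ on $[-1,1]$. This density decreases strictly in $|x|$, so $\langle x^2\rangle<1/3$. Put $c_*=(1-3\langle x^2\rangle)/2>0$.

Under [B5] and [B6], the cubic part of $Q$ has norm bounded below. After a rotation of the coordinates, the coefficient $s$ of $x_1^3$ in $Q$ therefore satisfies $c\leq|s|\leq C$. Rotations preserve $\kappa_q$ and centered balls. In these coordinates, for $0<\delta\leq1$ and $0<R\leq\infty$, define
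\[
v_{\delta,R}(x)=1-\exp\{-(x_1+\delta x_2)^2/2\}\,1_{\{|x_2|\leq R\}}\prod_{j\neq2}1_{\{|x_j|\leq1\}} .
\]
This loss is bowl-shaped, because $1-v_{\delta,R}$ is even and log-concave.

\begin{lemma}\label{extremal}
There is $C_0=C_0(d)$ such that $\kappa_q(v_{\delta,\infty})\leq C_0\delta^{-2}$ for all small $\delta$. Next, let $k=K$, and assume {\rm[B6]} and all the hypotheses in Lemma \ref{local}. Suppose that
\[
\delta=o(1),\qquad\ve/\delta\leq C,\qquad R\geq\sqrt{2\log b}+c_*|s|\ve/\delta .
\]
If $w^\circ=v_{\delta,R}$, then every minimizer $\x=\x(w)$ satisfies
\[
\x_2=-(\ve/\delta)(c_*s+o(1)),\qquad|\x_j|\leq C\ve\quad(j\neq2).
\]
\end{lemma}
\begin{proof}
Let $y(z)=(z_1,\delta z_2,z_3,\dots,z_d)$ and
\[
\Psi(x,y)=\exp\{-(x_1-y_1+\delta x_2-y_2)^2/2\}\prod_{j\neq2}1_{\{|x_j-y_j|\leq1\}}.
\]
Then $1-v_{\delta,R}(x-z)=\Psi(x,y(z))1_{\{|x_2-z_2|\leq R\}}$. Let $J(y)$, $J_0(\delta,y)$ and $J_1(\delta,y)$ be the integrals of $\Psi(\cdot,y)$ against $\rho$, $\varphi$ and $Q\varphi$, respectively. Substituting $x_j+y_j$ for $x_j$, $j\neq2$, shows that $J_0$ and $J_1$ are smooth on $[0,1]\times\R^d$, and that they and their derivatives of each order are bounded. As functions of $y$, $J_0$ is even and log-concave, and $J_1$ is odd.

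\emph{Step 1: computation at $\delta=0$.} Let $\mathsf H=-\nabla_y^2J_0(0,0)$. At $\delta=0$, the function $J_0$ is a constant multiple of
\[
e^{-(y_1^2+y_2^2)/2}\big\langle e^{x(y_2-y_1)}\big\rangle\prod_{j\geq3}P[|\xi_j-y_j|\leq1].
\]
So $\mathsf H/J_0(0,0)$ is block diagonal. Its diagonal entries for $j\geq3$ are positive, and its first block is
\[
\begin{pmatrix}1-\langle x^2\rangle&\langle x^2\rangle\\ \langle x^2\rangle&1-\langle x^2\rangle\end{pmatrix}.
\]
Thus $\mathsf H$ is positive definite. Put $y^*=\mathsf H^{-1}\nabla_yJ_1(0,0)$, which is bounded.

Average $Q$ over independent $x_2,\dots,x_d$, where $x_2$ is standard normal and the others are standard normal conditioned on $[-1,1]$. By symmetry, the result is $\bar Q(x_1)=\alpha x_1+sx_1^3$ for some $\alpha$. When $y_j=0$ for $j\geq3$,
\[
J_1(0,y)/J_0(0,0)=e^{-(y_1^2+y_2^2)/2}\big\langle e^{x(y_2-y_1)}\bar Q(x+y_1)\big\rangle .
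\]
Its derivatives in $y_1$ and $y_2$ at $0$ are $\langle\bar Q'\rangle-\langle x\bar Q\rangle$ and $\langle x\bar Q\rangle$. Solving the two linear equations gives
\[
y^*_2=\frac{\langle x\bar Q\rangle-\langle x^2\rangle\langle\bar Q'\rangle}{1-2\langle x^2\rangle}=s\,\frac{\langle x^4\rangle-3\langle x^2\rangle^2}{1-2\langle x^2\rangle}=-c_*s .
\]
For the last equality, put $\beta=e^{-1}/\int_{-1}^1e^{-x^2}dx$. Integration by parts gives $\langle x^2\rangle=\frac12-\beta$ and $\langle x^4\rangle=\frac32\langle x^2\rangle-\beta$. So the numerator of the last fraction is $\beta(3\langle x^2\rangle-1)$, and its denominator is $2\beta$.

\emph{Step 2: the condition number.} By continuity, $-\nabla_y^2J_0(\delta,0)\geq cI$ for small $\delta$. The Gaussian risk of $v_{\delta,\infty}$ is $1-J_0(\delta,y(z))$, so $\lambda(v_{\delta,\infty})\geq c\delta^2$. Since $N_q(v_{\delta,\infty})\leq1$, the first assertion follows. Also, $J_0(\delta,\cdot)$ is nonincreasing along rays from $0$. Taylor's formula therefore gives
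\begin{equation}\label{J0}
J_0(\delta,0)-J_0(\delta,y)\geq c(|y|\wedge1)^2\qquad(y\in\R^d).
\end{equation}

\emph{Step 3: near maximizers of $J$.} We have $\int|\Psi(x,y)-\Psi(x,0)|e^{-|x|^2/8}dx\leq C(|y|\wedge1)$ and $\int\tau_{q+2}=o(\ve^2)$. By Lemma \ref{local}.3 with $p=q+2$, uniformly in $y$,
\begin{equation}\label{J}
J(y)-J(0)=J_0(\delta,y)-J_0(\delta,0)+\ve J_1(\delta,y)+o(\ve)(|y|\wedge1)+o(\ve^2).
\end{equation}
Since $\delta=o(1)$, it follows that, uniformly for bounded $\zeta$,
\begin{equation}\label{Jlocal}
J(\ve\zeta)-J(0)=\tfrac12\ve^2\big\{\mathsf H[y^*,y^*]-\mathsf H[\zeta-y^*,\zeta-y^*]+o(1)\big\}.
\end{equation}
Suppose that $J(y)\geq J(\ve y^*)-o(\ve^2)$. Then $J(y)\geq J(0)-o(\ve^2)$ by (\ref{Jlocal}). As $|J_1(\delta,y)|\leq C(|y|\wedge1)$, the estimates (\ref{J0}) and (\ref{J}) force $|y|\leq C\ve$. Now (\ref{Jlocal}) gives $y=\ve(y^*+o(1))$.

\emph{Step 4: the truncation.} Define $z^*$ by $y(z^*)=\ve y^*$. It is bounded, so $\theta(z^*)\in\Theta_K$. By assumption, $R-|z^*_2|\geq\sqrt{2\log b}$. Since $\rho\leq2\varphi$ on $B$,
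\[
\rho\{|x_2-z^*_2|>R\}\leq4\bar\Phi(\sqrt{2\log b})+\rho(B^c)=o(\ve^2).
\]
Consequently
\[
J(y(\x))\geq\rho(\R^d)-F(\x)\geq\rho(\R^d)-F(z^*)\geq J(\ve y^*)-o(\ve^2).
\]
Step 3 gives $y(\x)=\ve(y^*+o(1))$, which is the claim.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{fixed}.}

We use induction on $k$, so that Lemma \ref{local} is available. Let $v=w_k^\circ$. Then $v\leq C(1+|x|)^p$. Since $\{w_k<\ell\}=\bigcup_{\ell'<\ell}\{w_k<\ell'\}$, there is a fixed interval of levels $\ell$ for which $A_\ell$ lies in a fixed ball and $\gamma(A_\ell)\geq c$. By Lemma \ref{gauss} and (\ref{layers}), $\lambda(v)\geq\lambda_0$ for a constant $\lambda_0>0$.

We first show that $|\x(w_k)|<1$. Choose a constant $R$ such that $\int_{B_R^c}v(x-\e)\gamma(dx)\leq\lambda_0/8$ for all unit vectors $\e$. By Lemma \ref{local}.1, we have $\rho\geq(1-o(1))\varphi$ on $B_R$, and $F(0)=E[v(\xi)]+o(1)$. Let $|z|\geq1$. Apply Anderson's inequality to $\varphi1_{B_R}$ and each $A_\ell$, and then use (\ref{growth}). This gives
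\[
F(z)\geq(1-o(1))\int_{B_R}v(x-z/|z|)\gamma(dx)\geq(1-o(1))\{E[v(\xi)]+\lambda_0/8\}>F(0).
\]

Now let $|z|\leq1$ and $r\geq1$. A line parallel to $z$ meets $A_\ell\triangle(A_\ell+z)$ in a set of length at most $2|z|$. This symmetric difference meets $B_r$ only if $\ell\leq Cr^p$. Hence
\[
\int_{B_r}|v(x-z)-v(x)|dx\leq C|z|r^{d-1+p}.
\]
Summing over dyadic shells, and taking $r=C\sqrt b$, we get respectively
\begin{equation}\label{bv}
\int|v(x-z)-v(x)|e^{-|x|^2/8}dx\leq C|z|,\qquad\int|v(x-z)-v(x)|\tau_p\,dx\leq o(b^{-1/2})|z| .
\end{equation}
By Lemma \ref{local}.1 and (\ref{growth}), $F(z)-F(0)\geq\lambda_0|z|^2/4-C\bar\ve|z|$. Therefore $|\x(w_k)|\leq C\bar\ve$. This proves (\ref{fixed-rate}) and completes the induction. Note that [B1-$p$], [B2] and [B3] were used only for the blocks up to $k$.

Finally, let $k=K$ and assume [B5], so that $\bar\ve\leq C\ve$. Put $G_1(z)=\int v(x)(Q\varphi)(x+z)dx$. By Lemma \ref{local}.3 and (\ref{bv}),
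\[
F(z)-F(0)=G(z)+\ve\{G_1(z)-G_1(0)\}+o(\ve)|z|\qquad(|z|\leq1).
\]
The derivatives of $G$ and $G_1$ of each order are bounded on $B_1$. So, uniformly for bounded $\zeta$,
\[
F(\ve\zeta)-F(0)=\ve^2\big\{\tfrac12\M(v)[\zeta,\zeta]+\nabla G_1(0)\cdot\zeta+o(1)\big\}.
\]
Since $\x(w_K)/\ve$ is bounded and $\M(v)\geq\lambda_0I$, we conclude that $\x(w_K)/\ve=-\M(v)^{-1}\nabla G_1(0)+o(1)$. This is (\ref{fixed-exp}). \qed

\medskip\noindent
{\bf Proof of Theorem \ref{uniform}.}

By Theorem \ref{fixed}, Lemma \ref{local} applies. The function $\rho$ and the event on which we work do not depend on the loss $w$ used in block $k$. Fix $t>0$, and let $v=w^\circ$ satisfy $N_q(v)<\infty$. We have
\[
F(z)-F(0)=\int_0^\infty\{\rho(A_\ell)-\rho(A_\ell+z)\}d\ell .
\]
Lemma \ref{robust} and (\ref{layers}) give
\begin{equation}\label{key}
F(z)-F(0)\geq\tfrac12G(z')-C\ve^2N_q(v),\qquad z'=z\min(1,t/|z|),
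\end{equation}
for all $z\in\R^d$, with $C$ independent of $v$ and $z$. Since $G\geq0$ and $\rho(\R^d)=1+o(1)$, this proves (\ref{regret}). Next take $t=1$ and $z=\x(w)$. By (\ref{growth}),
\[
\tfrac18\lambda(v)(1\wedge|\x(w)|)^2\leq C\ve^2N_q(v),
\]
which proves (\ref{distance}). \qed

\medskip\noindent
{\bf Proof of Theorem \ref{sharp}.}

Here $k=K$ and $\ve=b^{-1/2}$.

1. The upper bound follows from (\ref{distance}). For the lower bound, take $w^\circ=v_{\delta,\infty}$ with $\delta^2=C_0/(\kappa_T\wedge b)$. Lemma \ref{extremal} shows that $\kappa_q(w^\circ)\leq\kappa_T$, and that $|\x(w)|$ is at least a constant multiple of $\{(\kappa_T\wedge b)/b\}^{1/2}$.

2. In this part, $c$ denotes the limit in the statement. For the upper bound, suppose that $c<\infty$. Fix $t>\max(c,0)$ and $c'\in(c,t)$, and put $R=\sqrt{2\log b}+c'$. Then $R\geq R_T$ for large $T$.

Let $w\in{\bf S}_T(R_T)$, and let $v_\infty$ be the value of $v=w^\circ$ outside $B_R$. For $\ell\leq v_\infty$ we have $A_\ell\subset B_R$. For $\ell>v_\infty$, convexity gives $A_\ell=\R^d$. Put $\mathcal I=\int_0^{v_\infty}\gamma(A_\ell)d\ell$. This is positive because $v$ is not almost everywhere constant. By (\ref{m-gamma}) and (\ref{layers}), $N_q(v)\leq C\mathcal I$. If $|\x(w)|\geq t$, then Lemma \ref{gauss} and (\ref{key}) at $z=\x(w)$ give
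\[
\mathcal I\{\bar\Phi(R-t)-2\bar\Phi(R)\}\leq G(z')\leq C\mathcal I/b .
\]
However, $\bar\Phi(R)/\bar\Phi(R-t)\to0$. Also $b\,\bar\Phi(R-t)\to\infty$, because $R-t=\sqrt{2\log b}-(t-c')$. So the displayed inequality fails for large $T$. Hence $|\x(w)|<t$ for all $w\in{\bf S}_T(R_T)$ simultaneously.

For the lower bound, suppose that $c>0$ and fix $t\in(0,c)$. Take $w^\circ=v_{\delta,R}$ with $\delta=c_*|s|\ve/t$ and $R=\sqrt{2\log b}+t$. This function equals $1$ outside the ball of radius $(R^2+d-1)^{1/2}=R+o(1)$. Thus $w\in{\bf S}_T(R_T)$ for large $T$. Lemma \ref{extremal} gives $|\x(w)|=t+o(1)$. Since $t$ was arbitrary in both bounds, the proof is complete. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{diffusion}.}

The estimates needed are standard; compare \cite{yos11}. Write $h=h_n$ and
\[
H_n(\theta)-H_n(\theta^*)=nY^1_n(\theta_1)+nhY_n(\theta),\qquad nY^1_n(\theta_1)=H_n(\theta_1,\theta^*_2)-H_n(\theta^*).
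\]
We claim that $Y^1_n\to Y^1$ and $Y_n\to Y$ in probability, uniformly on the parameter sets, together with their derivatives up to order three.

Fix $r>\max(2,d_1+d_2)$. Put $Z_i=\Delta_iX-h\mu_{i-1}(\theta^*_2)$ and $\bar\mu_{i-1}=\mu_{i-1}(\theta_2)-\mu_{i-1}(\theta^*_2)$. By [D1], [D2] and the Burkholder--Davis--Gundy inequality, the following hold in $L^{r'}$ for every finite $r'$. The variable $Z_i$ is a martingale difference of size $O(h^{1/2})$ plus a remainder $O(h^{3/2})$. The variable $h^{-1}Z_i^{\otimes2}-\Sigma_{i-1}(\theta^*_1)$ is a martingale difference of size $O(1)$ plus a remainder $O(h^{1/2})$. Now
\[
Y_n(\theta)=\frac1{nh}\sum_{i=1}^n\Sigma_{i-1}(\theta_1)^{-1}[\bar\mu_{i-1},Z_i]-\frac1{2n}\sum_{i=1}^n\Sigma_{i-1}(\theta_1)^{-1}[\bar\mu_{i-1}^{\otimes2}].
\]
The first term is $O((nh)^{-1/2}+h^{1/2})$ in $L^r$. In $Y^1_n$, replacing $h^{-1}Z_i^{\otimes2}$ by $\Sigma_{i-1}(\theta^*_1)$ makes an error $O(n^{-1/2}+h^{1/2})$ in $L^r$. What remains in each case is an average $n^{-1}\sum_if(X_{(i-1)h},\theta)$, with $f$ of polynomial growth and with mean $Y(\theta)$ or $Y^1(\theta_1)$. Its variance is $O(1/(nh))$ by mixing, and all its moments are bounded, so it converges in $L^r$. These bounds are uniform in $\theta$ and hold for all derivatives up to order four. Sobolev's inequality on bounded convex domains proves the claim.

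The estimator $\hat\theta^1_n$ maximizes $Y^1_n+hY_n(\cdot,\hat\theta^2_n)$, and $\hat\theta^2_n$ maximizes $Y_n(\hat\theta^1_n,\cdot)$. So the claim and [D3] give [B4]. Moreover,
\[
\chi^1_n=\sqrt n\,h\sup_\theta|\partial_{\theta_1}\partial_{\theta_2}Y_n|=O_P(\sqrt n\,h)=o_P(1),
\]
which is [B3].

The function $n^{-1}\{H^1_n-H^1_n(\theta^*_1)\}$ converges to $Y^1$ uniformly with three derivatives. With [D3], this gives [B2] and [B1-$p$], for every $p$, in the first block. The proof of Theorem \ref{fixed} for $k=1$ then shows that $\tilde\theta^1_n\to\theta^*_1$ in probability. Hence
\[
(nh)^{-1}\{H^2_n-H^2_n(\theta^*_2)\}=Y_n(\tilde\theta^1_n,\cdot)\to Y^2
\]
uniformly with three derivatives. This gives the same conditions in the second block. Under the additional assumptions of the theorem, it also gives [B5] and [B6]. Since $n^{-1/2}=o(\sqrt n\,h)$, all the assertions follow from Theorems \ref{fixed}--\ref{sharp}. \qed

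\end{document}
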